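# Complete Abstractions of Monotone Control Systems on an Unbounded Orthant: Tight Ackermannian Bounds for Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saoud et al. bracket a monotone control system between an upper- and a lower-sparse abstraction, whose gap is controlled by the cell diameter. On a bounded box, precision $\varepsilon$ costs $O(\varepsilon^{-n})$ cells. We determine the cost on the unbounded lower-closed set $(-\infty,0]^n$, $n\ge2$, for the specification of staying in that set. Initial states lie in a unit box, inputs in an interval, and disturbances in a union of $M$ intervals. The dynamics are bounded by one at the origin and have partial derivatives in $[0,\alpha]$.

Without any stability assumption, a finite pair always decides safety up to a margin $\varepsilon$. For $\alpha\ge18$ and $M\ge2$, its optimal worst-case size is $2\uparrow^{n-1}\Theta(1/\varepsilon)$ in Knuth's notation, a tower of exponentials already in dimension three. For $\alpha\ge18$ and $M=1$, the size is polynomial when $n=2$, doubly exponential when $n=3$, and $2\uparrow^{n-2}\Theta(1/\varepsilon)$ when $n\ge4$. The same bounds hold for the number of samples needed by randomized adaptive data-driven methods. For a persistence specification, every finite pair can be inconclusive.

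## I. INTRODUCTION

Symbolic control replaces a continuous system by a finite abstraction, on which controllers can be computed [2]. Soundness ensures that an abstract controller can be used on the original system. It gives no information when the abstract problem has no solution.

For monotone systems, Saoud, Makdesi, Maghenem, Girard and Arcak [1] address this with a *complete abstraction pair*. The upper-sparse abstraction propagates the upper corner of each cell and certifies that a controller exists. The lower-sparse abstraction propagates the lower corner and certifies that none exists. Under a bound on the derivatives, cells of diameter $O(\varepsilon)$ reduce the gap between the two to a perturbation of size $\varepsilon$ [1, Thm. 3]. Both abstractions have data-driven versions.

These results are stated for a lower-closed state space and a finite partition. A nonempty lower-closed subset of $\mathbb R^n$ is unbounded, so the diameter condition can be met only after restricting to a bounded region. Unbounded directions do occur: a following distance or a stored reserve has no natural upper limit. Cutting them off can change the answer, since a system may stay safe only by building a large reserve and spending it later.

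We ask whether finite pairs remain conclusive on an unbounded lower-closed set, and how large they must be. For safety on an orthant, Table I gives the answer.

**Table I.** Worst-case number of cells, and of samples, needed to decide safety with margin $\varepsilon$ under Assumption 1. The upper bounds hold for all $\alpha>0$ and the lower bounds for $\alpha\ge18$.

| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $M=1$ | $\varepsilon^{-\Theta(1)}$ | $2^{2^{\Theta(1/\varepsilon)}}$ | $2\uparrow^{n-2}\Theta(1/\varepsilon)$ |
| $M\ge2$ | $2^{\Theta(1/\varepsilon)}$ | $2\uparrow\uparrow\Theta(1/\varepsilon)$ | $2\uparrow^{n-1}\Theta(1/\varepsilon)$ |

The two rows are the two disturbance models of [1]: a single interval in its data-driven part, and a union of intervals in its model-based part. They differ for the following reason. Under a single Lipschitz monotone map, a large gain in one reserve, made while the others are small, can essentially never be spent. A second map can spend it.

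**Related work:** Completeness up to a perturbation was studied by Liu [3]. Sparse abstractions and lazy synthesis for monotone systems are developed on finite grids in [4]–[6]. Invariant sets and certificates are obtained from trajectories of monotone systems in [7]–[9]. Information-theoretic lower bounds on abstraction size, for finite-horizon accuracy, appear in [10]. To our knowledge, no non-elementary bound was known for this problem.

Our tools come from the verification of counter systems. Finiteness through Dickson's lemma is standard for well-structured transition systems [11], and pairs of truncated under- and over-approximations appear in [12]. The closest quantitative work is that of Figueira, Figueira, Schmitz and Schnoebelen [13], who classify the lengths of bad sequences under a growth constraint. Lemma 1 adapts their decomposition. It uses only the growth constraint, and so cannot separate the rows of Table I. The separation rests on a new bound for orbits of one Lipschitz monotone map (Lemmas 2 and 4).

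The nested loops of Section IV-B follow the idea of Ackermann computations in Petri nets and lossy counter machines [14], [15]. Here they must fit in exactly $n$ coordinates, without discrete modes and with bounded derivatives. We also use the known fact that an antichain can be made an orbit of a monotone map (see [16]), and a one-sided form of McShane's extension formula [17].

Section II states the problem. Sections III and IV prove the upper and lower bounds, and Section V gives an example beyond safety. Two auxiliary lemmas are proved in the Appendix.

**Notation.** Let $\mathbb N=\{0,1,\dots\}$. The $j$th coordinate of $x$ is $x[j]$, its infinity norm is $|x|$, the unit vectors are $e_j$, and $\mathbf 1=\sum_je_j$. Order, maximum, minimum, floor and positive part act coordinatewise. We write
$$\delta(y,z)=\max_j\,(y[j]-z[j])^+$$
for the least $t\ge0$ with $y\le z+t\mathbf 1$. It satisfies the triangle inequality. A sequence in $\mathbb N^n$ is *bad* if there are no $i<j$ with $z_i\le z_j$. Dickson's lemma states that every bad sequence is finite. A *$\nu$-flat* is a set obtained by fixing $n-\nu$ coordinates and leaving the others free.

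A superscript on a scalar function denotes iteration. Put $A_0(t)=2t$ and $A_{r+1}(t)=A_r^t(1)$, so that $A_r(t)=2\uparrow^rt$. Thus $A_1(t)=2^t$, and $A_2(t)$ is a tower of $t$ twos. For $r\ge1$ we have $t<A_r(t)\le A_{r+1}(t)$, and hence
$$A_r^k(t)\le A_r^k(A_{r+1}(t))=A_{r+1}(t+k).\tag{1}$$
Asymptotic notation refers to $\varepsilon\to0$ with $n,M,\alpha$ fixed.

## II. Preliminaries

### A. Monotone control systems

Consider $\Sigma:\ x^+=f(x,u,d)$, with $x\in\mathbb R^n$ and $n\ge2$. The objective is to stay in $X=(-\infty,0]^n$ from an initial state in $X^o=[-1,0]^n$.

**Assumption 1.** The input set is an interval $U=[\underline u,\overline u]$, and the disturbance set is $D=\bigcup_{m=1}^M[\underline d^m,\overline d^m]$. Their dimensions are arbitrary. The map $f$ is nondecreasing in $(x,u,d)$ and continuously differentiable in $x$, with
$$0\le\frac{\partial f[i]}{\partial x[j]}\le\alpha,\qquad |f(0,u,d)|\le1 .$$

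Apart from the last inequality, which fixes the scale, these hypotheses are taken from [1]. Write $f_m=f(\cdot,\underline u,\overline d^m)$. By monotonicity, a safety controller exists from $x^o$ exactly when all trajectories of $x^+\in\{f_m(x):m\le M\}$ from $x^o$ stay in $X$.

**Definition 1.** A state $x^o$ is *$\varepsilon$-safe* if all trajectories of $x^+\in\{f_m(x)+\varepsilon\mathbf 1:m\le M\}$ from $x^o$ stay in $X$. It is *$\varepsilon$-unsafe* if some trajectory of $x^+\in\{f_m(x)-\varepsilon\mathbf 1:m\le M\}$ from $x^o$ leaves $X$.

A set $W\subseteq X$ is *invariant* if every $x\in W$ has an input $u$ with $f(x,u,D)\subseteq W$.

### B. Sparse abstractions with unbounded cells

Extend $f$ to $\bar X=[-\infty,0]^n$ by monotone limits. Take a finite input set containing $\underline u$, and a finite partition of $\bar X$ into cells that are products of intervals and meet $X$. The partition need not be a grid. A cell $q$ has corners $\overline q=\sup q$ and $\underline q=\inf q$.

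As in [1], each cell $q$ and input $u$ give $M$ transitions. In the upper-sparse abstraction $\mathcal U$, they lead to the cells containing the points $f(\overline q,u,\overline d^m)$. In the lower-sparse abstraction $\mathcal L$, they lead to the cells containing the points $f(\underline q,u,\overline d^m)$. The outputs are $\overline q$ and $\underline q$, respectively. A transition *fails* if its point lies outside $\bar X$.

The *winning* cells form the largest set in which each cell has an input whose $M$ transitions all lead into the set. The other cells are *losing*. By monotonicity,
$$W_{\mathcal U}=\{x\in X:\ x\le\overline q\text{ for some winning cell }q\text{ of }\mathcal U\}$$
is invariant.

**Definition 2.** The pair $(\mathcal U,\mathcal L)$ is *$\varepsilon$-complete* if the cell of every $\varepsilon$-safe $x^o\in X^o$ is winning in $\mathcal U$, and the cell of every $\varepsilon$-unsafe $x^o\in X^o$ is losing in $\mathcal L$.

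For fixed $n,M,\alpha$, we study two quantities.

- $K(\varepsilon)$ is the least number such that every system satisfying Assumption 1 has an $\varepsilon$-complete pair with at most that many cells.
- $Q(\varepsilon)$ is the least worst-case number of evaluations of $f$ with which an algorithm, given $U$, $D$ and $x^o\in X^o$, distinguishes $\varepsilon$-safe from $\varepsilon$-unsafe with probability at least $2/3$, for all such systems. The evaluation points may be chosen adaptively and at random.

## III. Finite Complete Abstractions

### A. Reduction to bad runs

A *lattice system* is a family of monotone maps $F_m:\mathbb N^n\to\mathbb Z^n$, $m\le M$. A *run* is a finite sequence in $\mathbb N^n$ with $z_{i+1}=F_{m_i}(z_i)$. It *exits* if some $F_m$ sends its last term outside $\mathbb N^n$.

For $\varepsilon\le1$, put
$$N=\lceil(1+n\alpha)/\varepsilon\rceil,\qquad\eta=1/N,\qquad L=\lceil n\alpha\rceil,\qquad\lambda=2L+1 .$$
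Then $N\ge\max(L,2)$. Let $I_k=(-\eta(k+1),-\eta k]$ and $q_z=\prod_jI_{z[j]}$ for $z\in\mathbb N^n$. On this infinite grid, the two sparse abstractions under the input $\underline u$ are the lattice systems
$$\overline F_m(z)=\lfloor-f_m(-\eta z)/\eta\rfloor,\qquad\underline F_m(z)=\overline F_m(z+\mathbf 1).$$
Assumption 1 gives $\delta(f_m(x),f_m(y))\le n\alpha\,\delta(x,y)$ and $\overline F_m(0)\le N\mathbf 1$. Hence both lattice systems and their runs satisfy
$$\delta(F_m(y),F_m(z))\le L\,\delta(y,z),\qquad|z_{i+1}|\le\lambda\max(N,|z_i|).\tag{2}$$

Let $V$ be the set of all terms of bad runs of $\overline F$ or $\underline F$ with $|z_0|\le N$. It is finite by the lemmas of Dickson and König.

**Proposition 1.** There is an $\varepsilon$-complete pair with at most $(2|V|)^n$ cells. A deterministic algorithm distinguishes $\varepsilon$-safe from $\varepsilon$-unsafe with at most $M|V|$ evaluations.

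*Proof.* On axis $j$, use the intervals $I_{v[j]}$, $v\in V$, together with the connected components of the rest of $[-\infty,0]$. Since $0\in V$, there are at most $2|V|$ pieces. Take the product partition. Let $x^o\in X^o$ lie in $q_{z_0}$, so that $|z_0|\le N$.

*The upper abstraction.* Suppose that $x^o$ is $\varepsilon$-safe. Compare a run of $\overline F$ from $z_0$ with the trajectory $(x_i)$ of $f_m+\varepsilon\mathbf 1$ from $x^o$ that uses the same indices $m$. If $-\eta z_i\le x_i+\eta\mathbf 1$, as holds for $i=0$, then
$$-\eta\overline F_m(z_i)\le f_m(-\eta z_i)+\eta\mathbf 1\le f_m(x_i)+\varepsilon\mathbf 1\le0 .$$
By induction, no run of $\overline F$ from $z_0$ exits.

We now use only that no *bad* run of $\overline F$ from $z_0$ exits. Let $V_0\subseteq V$ be the set of terms of these runs. For $v\in V_0$, the point $\overline F_m(v)$ either extends a bad run or dominates one of its terms. In both cases it dominates some $v'\in V_0$. So $\overline q\le-\eta v$ implies $f_m(\overline q)\le-\eta v'$. The cell containing $f_m(\overline q)$ then has upper corner at most $-\eta v'$, because the intervals $I_{v'[j]}$ were kept. Thus all cells with $\overline q\le-\eta v$ for some $v\in V_0$ are winning, including $q_{z_0}$.

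*The lower abstraction.* Suppose that $x^o$ is $\varepsilon$-unsafe, and compare runs of $\underline F$ with trajectories of $f_m-\varepsilon\mathbf 1$. If $-\eta(z_i+\mathbf 1)\ge x_i-\eta\mathbf 1$, as holds for $i=0$, then
$$-\eta(\underline F_m(z_i)+\mathbf 1)\ge f_m(-\eta(z_i+\mathbf 1))-\eta\mathbf 1\ge f_m(x_i)-\varepsilon\mathbf 1 .$$
Hence some run of $\underline F$ from $z_0$ exits. A shortest one, $z_0,\dots,z_T$, is bad: if $z_i\le z_j$ with $i<j$, the indices used from time $j$ onward also force an exit from $z_i$. So all the $q_{z_i}$ are cells of the partition.

Consider a cell whose lower corner dominates that of $q_{z_i}$. Under any input, its transition with the index used at time $i$ either fails or leads to a cell whose lower corner dominates that of $q_{z_{i+1}}$. For $i=T$ it fails. By backward induction, $q_{z_0}$ is losing.

*The algorithm.* Enumerate the bad runs of $\overline F$ from $z_0$, storing the evaluations. If one exits, $x^o$ is not $\varepsilon$-safe. Otherwise $x^o\in W_{\mathcal U}$, so $x^o$ is not $\varepsilon$-unsafe. ∎

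### B. Any number of disturbance intervals

Fix an integer $B\ge N$. Consider the bad runs of $\overline F$ or $\underline F$ with $|z_0|\le B$ in which every term has at most $\nu$ coordinates greater than $B$. Let $G_\nu(B)$ be the largest norm of a term of such a run. Then $G_\nu(B)\ge B$ and $G_0(B)=B$. All these terms lie in
$$k_\nu(B)=\binom n\nu(B+1)^{n-\nu}$$
flats of dimension $\nu$, whose fixed coordinates are at most $B$.

**Lemma 1.** Let $1\le\nu\le n$ and $H(t)=G_{\nu-1}(\lambda t)$. Then $G_\nu(B)\le H^{k_\nu(B)}(B)$.

*Proof.* Assign each term to one of these flats that contains it. Start a new piece of the run at each term that is the first one assigned to its flat. There are at most $k_\nu(B)$ pieces.

Suppose that all terms before a piece have norm at most $t$, where $t\ge B$. The first term of the piece has norm at most $\lambda t$, by (2). Any other term of the piece shares its flat with an earlier term of norm at most $\lambda t$, and does not dominate it. So one of its free coordinates is below $\lambda t$, and at most $\nu-1$ of its coordinates exceed $\lambda t$. All norms in the piece are therefore at most $H(t)$. Induction over the pieces gives the claim. ∎

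### C. A single disturbance interval

For an integer $B\ge2$, a *$B$-orbit* is a bad sequence $z_0,\dots,z_T$ in $\mathbb N^n$ such that $|z_0|\le B$ and
$$\delta(z_{i+1},z_{j+1})\le B\,\delta(z_i,z_j)\qquad\text{for all }i,j<T.\tag{3}$$
When $M=1$, every bad run with $|z_0|\le B$ and $B\ge N$ is a $B$-orbit, by (2). Call a term *wide* if at least two of its coordinates exceed $B$. Put $P=n!$ and
$$\Delta_i=\max\{\delta(z_i,z_{i+rP}):\ r\ge0,\ i+rP\le T\}.$$
This is the largest amount by which a coordinate of $z_i$ can later drop, along times congruent to $i$ modulo $P$.

Lemma 4 in the Appendix provides an integer $C=C(n)\ge P$ with the following property. If none of $z_0,\dots,z_{s-1}$ is wide, then $s\le B^C$, and also $\Delta_s\le B^C$ when $s\le T$. The term $z_s$ may be exponentially large in $B$, but only a polynomial part of it can be spent. We remove the rest by a translation.

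**Lemma 2.** If the wide terms of a $B$-orbit lie in $k$ two-dimensional flats, the orbit has at most $(P+1)^kB^{C^{k+1}}$ terms.

*Proof.* We use induction on $k$. If there is no wide term, Lemma 4 applies directly. Otherwise let $z_s$ be the first wide term, and let $\Pi$ be one of the $k$ flats containing it. Define
$$y_r=z_{s+rP}-w,\qquad w=\min_r z_{s+rP},$$
where $r\ge0$ and $s+rP\le T$. Then $y_r\in\mathbb N^n$ and $|y_0|=\Delta_s\le B^C$. Since $C\ge P$, iterating (3) shows that $(y_r)$ is a $B^C$-orbit.

Suppose that two coordinates of $y_r$ exceed $B^C$, so that $r>0$. Since $w\ge0$, the term $z_{s+rP}$ is wide. If it lay in $\Pi$, then $y_r$ would agree with $y_0$ outside the two free coordinates of $\Pi$. These would have to be its two large coordinates, giving $y_r\ge y_0$ and contradicting badness.

So the wide terms of $(y_r)$ lie in translates of the other $k-1$ flats. By induction,
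$$T+1\le B^C+P\,(P+1)^{k-1}(B^C)^{C^k}\le(P+1)^kB^{C^{k+1}}.\qquad∎$$

**Theorem 1.** For all $n\ge2$, $M\ge1$ and $\alpha>0$, both $K(\varepsilon)$ and $Q(\varepsilon)$ satisfy the upper bounds in Table I.

*Proof.* By Proposition 1, both are at most a fixed polynomial in $|V|$. Each bound in the table keeps its form under a polynomial, by (1) in the non-elementary cases. So it suffices to bound $|V|$.

In a bad run with $|z_0|\le N$, no later term dominates $z_0$, so every term has a coordinate at most $N$. Thus
$$|V|\le(G_{n-1}(N)+1)^n,\qquad k_{n-1}(N)=n(N+1)=O(1/\varepsilon).$$

Say that $g$ has *level* $r\ge1$ if $g(t)\le A_r^c(t)$ for all $t\ge N$, with $c$ depending only on $n$ and $\alpha$. Polynomials have level 1, and each level is closed under composition. If $G_{\nu-1}$ has level $r$, then Lemma 1 and (1) give
$$G_\nu(B)\le A_{r+1}\big(B+c\,k_\nu(B)\big)\tag{4}$$
for some such constant $c$. In particular, $G_\nu$ has level $r+1$.

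*Any $M$.* Lemma 1 gives $G_1(B)\le\lambda^{k_1(B)}B$. For $n=2$, this yields $G_1(N)\le2^{O(N)}$. In general it shows that $G_1$ has level 1, so $G_\nu$ has level $\nu$. For $n\ge3$, (4) gives $G_{n-1}(N)\le A_{n-1}(O(N))$.

*$M=1$ and $n\le3$.* The set $V$ is covered by $2(N+1)^n$ maximal bad runs. For $n=2$, they have no wide terms and have length at most $N^C$. For $n=3$, they lie in $3(N+1)$ two-dimensional flats, and Lemma 2 bounds their length by $2^{2^{O(N)}}$.

*$M=1$ and $n\ge4$.* Let $\ell$ be the bound of Lemma 2 with $k=k_2(B)$. By (2), $G_2(B)\le\lambda^\ell B$, so $G_2$ has level 1. Therefore $G_{n-2}$ has level $n-3$, and (4) gives $G_{n-1}(N)\le A_{n-2}(O(N))$. ∎

Thus the safety guarantee of [1] extends to the orthant, with finitely many cells and samples. The next section shows that the size of these bounds is unavoidable.

## IV. Limits of Model-Based and Data-Driven Abstractions

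Throughout this section, $\alpha\ge18$ and $\varepsilon\le1/100$. Put
$$h=8\varepsilon,\qquad\pi(z)=-h\big(z+\tfrac14\mathbf 1\big).$$
Let $F$ be a lattice system with
$$\delta(F_m(y),F_m(z))\le6\,\delta(y,z),\qquad|F_m(0)|\le1/h-1.\tag{5}$$
Lemma 5 in the Appendix *realizes* $F$ by a system that satisfies Assumption 1, does not depend on $u$, and has the following properties.

- **(a)** If $z\in\mathbb N^n$ and $-x/h\in z+[\frac18,\frac34]^n$, then $f_m(x)=\pi(F_m(z))$. This applies in particular to $x=\pi(z)$.
- **(b)** If $z_0\in\mathbb N^n$ and $|z_0|\le1/h-1$, then $\pi(z_0)\in X^o$. This state is $\varepsilon$-unsafe if some run from $z_0$ exits, and $\varepsilon$-safe otherwise.
- **(c)** Each value $f(x,u,d)$ is determined by the values of one map $F_m$ at no more than $2^n$ points. The index $m$ and the points depend only on $(x,d)$.

### A. From antichains to lower bounds

Let $S_1,\dots,S_M:\mathbb N^n\to\mathbb N^n$ satisfy
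$$S_m(0)=0,\qquad S_m(z)\ge z,\qquad\delta(S_m(y),S_m(z))\le2\,\delta(y,z).\tag{6}$$

**Lemma 3.** Let $z_0,\dots,z_T$ be a bad sequence with nondecreasing coordinate sums and $|z_0|\le1/(100\varepsilon)$. Suppose that for each $i<T$ there is an index $m_i$ with
$$z_{i+1}-S_{m_i}(z_i)\in[-1,2]^n.$$
Let $J$ be the set of $i\in\{1,\dots,T-1\}$ such that $z_{i+1}$ has a zero coordinate. Then
$$K(\varepsilon)\ge|J|,\qquad Q(\varepsilon)\ge\frac{|J|}{3n2^n}.$$

*Proof.* The terms are pairwise incomparable. Indeed, $z_j\le z_i$ with $j>i$ would force equality, by the condition on the sums, and this contradicts badness. So $\delta(z_i,z_j)\ge1$ for $i\ne j$.

Set $y_i^m=z_{i+1}$ if $i<T$ and $m=m_i$, and $y_i^m=S_m(z_i)$ otherwise. For $i\ne j$,
$$\delta(y_j^m,y_i^m)\le2\delta(z_j,z_i)+3\le5\delta(z_j,z_i).$$
Define
$$F_m(z)=\max_{0\le j\le T}\big(y_j^m-6\,\delta(z_j,z)\mathbf 1\big).\tag{7}$$
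If $z\le z_i$ and $z_j\not\le z$, then $\delta(z_j,z)\ge\max(1,\delta(z_j,z_i))$, and therefore
$$y_j^m-6\,\delta(z_j,z)\mathbf 1\le y_i^m-\mathbf 1.\tag{8}$$
It follows that $F_m(z_i)=y_i^m$, and that
$$i\in J,\quad z\le z_i,\quad z\ne z_i\quad\Longrightarrow\quad F_{m_i}(z)\notin\mathbb N^n.\tag{9}$$

The triangle inequality gives the first condition in (5). The second follows from
$$-6|z_0|\mathbf 1\le F_m(0)\le y_0^m\le(2|z_0|+2)\mathbf 1 .$$
Let $\Sigma$ realize $F$. Every $y_i^m$ dominates a term of the sequence, so each $F_m$ preserves the set of points that dominate a term. Hence no run from $z_0$ exits, and $x^o=\pi(z_0)$ is $\varepsilon$-safe.

*Cells.* For an $\varepsilon$-complete pair, $W_{\mathcal U}$ contains $x^o$. By invariance and (a), it contains every $\pi(z_i)$. Suppose that $\pi(z_i)$ and $\pi(z_j)$, for distinct $i,j\in J$, lie below the upper corner of the same winning cell. Then so does $\pi(\min(z_i,z_j))$. By (9), a disturbance sends this point outside $X$, which contradicts invariance. So there are at least $|J|$ cells.

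*Samples.* For $i\in J$, omit the index $i$ from the maxima in (7). The resulting lattice system still satisfies (5). Let $\Sigma_i$ realize it. By (8), the values at $z_j$, $j\ne i$, are unchanged, while the map with index $m_i$ now sends $z_i$ to a point at most $z_{i+1}-\mathbf 1$. So $x^o$ is $\varepsilon$-unsafe for $\Sigma_i$.

Omitting $i$ changes $F_m(z)$ only if $i$ is the unique maximizer in one of the $n$ coordinates. By (c), one evaluation therefore distinguishes $\Sigma$ from at most $n2^n$ of the systems $\Sigma_i$. Run an algorithm with $Q$ evaluations on $\Sigma$. By averaging, for some $i\in J$ it makes an evaluation distinguishing $\Sigma_i$ with probability at most $n2^nQ/|J|$. Outside this event, it behaves identically on $\Sigma$ and $\Sigma_i$. Correctness on both requires that probability to be at least $1/3$. ∎

### B. Nested counters

**Proposition 2.** Let $n\ge3$, $t\ge1$ and $2t+1\le1/(100\varepsilon)$. There is a sequence as in Lemma 3 with $|J|\ge A_{n-2}(t)$ if $M=1$, and with $|J|\ge A_{n-1}(t)$ if $M\ge2$.

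*Proof.* All $S_m$ are the identity, except that $S_2$ doubles the last coordinate when $M\ge2$. Write $S=S_2$ in that case, and $S=S_1$ otherwise.

For $k=n-1,\dots,1$, we define a routine $R_k$ that leaves the coordinates before $k$ untouched. For every $t\ge1$, it takes $2t\,e_k$ to a point $2\varphi_k(t)e_n$, with $\varphi_k(t)$ an integer, along a bad sequence with nondecreasing sums.

The routine $R_{n-1}$ applies $z\mapsto S(z)-e_{n-1}+2e_n$ exactly $2t$ times. The sequence is bad because coordinate $n-1$ strictly decreases. If $M=1$, then $\varphi_{n-1}(t)=2t=A_0(t)$. If $M\ge2$, then $\varphi_{n-1}(t)=4^t-1\ge A_1(t)$.

For $k\le n-2$, the routine $R_k$ performs $t$ rounds of four operations:

1. Add $2e_n-e_k$.
2. Repeatedly add $e_{k+1}-e_n$, until coordinate $n$ is zero.
3. Add $2e_{k+1}-e_k$.
4. Run $R_{k+1}$.

The sum never decreases, and coordinate $k$ never increases. The terms with a given value of coordinate $k$ are the initial point, or one transfer in operation 2, or one execution of $R_{k+1}$. Each such group is bad, so the whole sequence is bad.

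A round changes the last coordinate from $2v$ to $2\varphi_{k+1}(v+2)$. Hence $\varphi_{k+1}\ge A_r$ implies $\varphi_k(t)\ge A_r^t(1)=A_{r+1}(t)$. This gives $\varphi_1\ge A_{n-2}$ if $M=1$, and $\varphi_1\ge A_{n-1}$ if $M\ge2$.

Now start from $z_0=(2t+1)e_1$. Perform $t$ rounds of $R_1$, followed by operations 1 and 2 once more. The sequence is bad for the same reason, and every step has the form required in Lemma 3. The last transfer has more than $\varphi_1(t)$ steps, and its first coordinate is zero throughout. ∎

### C. One disturbance interval in dimension three

For $n=3$ and $M=1$, Proposition 2 gives only one exponential. To obtain a second, we move the reserve cyclically among the coordinates and square it at each move.

**Proposition 3.** Let $n=3$, $M=1$, $t\ge4$ and $17t\le1/(100\varepsilon)$. There is a sequence as in Lemma 3 with $|J|\ge2^{2^t}$.

*Proof.* Read coordinate indices modulo 3, and define
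$$S_1(z)[j]=z[j]+\big(\min(z[j-1],z[j])-t\big)^+ .$$
This map satisfies (6). Start from $z_0=(17t,t,t)$. In stage $k=1,\dots,t+1$, repeat
$$z\mapsto S_1(z)-e_k+e_{k+1}$$
until $z[k]=(t-k)^+$.

We claim that stage $k$ starts with
$$z[k]=t+b_k,\quad b_k\ge16t,\qquad z[k+1]\ge t-k+1,\qquad z[k+2]=t-k+1 .$$
This holds for $k=1$. Assume it for some $k$. Since $z[k+2]\le t$, the map $S_1$ changes only coordinate $k+1$ during the stage. So $z[k+2]$ stays constant and $z[k]$ falls by one at each step. For $k\le t$, it remains to bound $b_{k+1}$.

Write $b=b_k$ and $v=z[k+1]-t$. At least $b/2$ steps are made with $z[k]\ge t+b/2$. Each of them increases $v$ by at least $1+(\min(v,b/2))^+$. Thus $v\ge1$ after $t+1$ steps, and $v\ge b/2$ after at most $\log_2b$ further steps. Since $b\ge16t\ge64$, we have $t+1+\log_2b\le b/4$. So at least $b/4$ of these steps remain, and each adds at least $b/2$. Hence
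$$b_{k+1}\ge b_k^2/8 .$$
This proves the claim, and gives $b_{t+1}\ge8(2t)^{2^t}\ge2^{2^t}$.

The coordinate sum never decreases. Assign each term to the stage of the step that leaves it, and the final term to the last stage. Within stage $k$, coordinate $k$ strictly decreases and the smallest coordinate equals $t-k+1$. So no term dominates an earlier term of the same stage or of an earlier stage. The last stage has at least $b_{t+1}$ steps, and one coordinate is zero throughout it. ∎

### D. Optimality

**Theorem 2.** For all $n\ge2$, $M\ge1$ and $\alpha\ge18$, both $K(\varepsilon)$ and $Q(\varepsilon)$ satisfy the lower bounds in Table I.

*Proof.* Take $t=\lfloor1/(1700\varepsilon)\rfloor$, with $\varepsilon$ small enough that $t\ge4$. For $n\ge3$, combine Lemma 3 with Propositions 2 and 3.

For $n=2$, consider the maps
$$F'(a,b)=\big(a,\ b-1+\min(a,1)\big),\qquad F''(a,b)=\big((a-1)^+,\ 2b+2\big).$$
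If $M=1$, take $F_1=F'$, $z_0=(0,t)$ and $R=t$. If $M\ge2$, take $F_1=F'$, all other maps equal to $F''$, $z_0=(t,0)$ and $R=2^t$. Condition (5) holds.

In both cases some run exits. A run has $b\ge R$ when it first has $a=0$, so every exiting run applies $F'$ at each of $(0,R),\dots,(0,1)$. The state $\pi(z_0)$ is $\varepsilon$-unsafe for the realization.

In an $\varepsilon$-complete pair with $K$ cells, the cell of $\pi(z_0)$ is therefore losing in $\mathcal L$. Since inputs have no effect, some path of at most $K$ transitions from it ends in failure. The trajectory from $\pi(z_0)$ with the same disturbances dominates the lower corners along this path, so it leaves $X$ within $K$ steps. By (a), $K\ge R$.

For $1\le i\le R$, change the single value $F'(0,i)$ to $(0,i)$. This preserves monotonicity and (5), and now no run from $z_0$ exits. By (c), one evaluation detects at most four of these $R$ changes. The averaging argument of Lemma 3 gives $Q(\varepsilon)\ge R/12$. ∎

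Theorems 1 and 2 establish Table I. The non-elementary lower bounds also hold for certificates that are not built from boxes.

**Corollary 1.** Let $\alpha\ge18$. Put $r=n-1$ if $M\ge2$ and $n\ge3$, and $r=n-2$ if $M=1$ and $n\ge4$. For every small $\varepsilon$, there are a system satisfying Assumption 1, an $\varepsilon$-safe state $x^o\in X^o$, and a line segment with the following property. Every invariant set $W\ni x^o$ meets the segment in at least $\ell=2\uparrow^r\Omega(1/\varepsilon)$ connected components.

In particular, $W$ is not a union of fewer than $\ell$ convex sets. If $W=\{x\in X:p(x)\le0\}$ for a polynomial $p$, then $\deg p\ge\ell$.

*Proof.* Use the system $\Sigma$ of Lemma 3 for the sequence of Proposition 2. Its last transfer has at least $\ell$ steps $z_{i+1}=z_i+e_2-e_n$, all with $i\in J$. The corresponding points $\pi(z_i)$ are collinear and belong to $W$.

The midpoint $x$ of $\pi(z_i)$ and $\pi(z_{i+1})$ satisfies $-x/h\in z_i-e_n+[\frac18,\frac34]^n$. By (a) and (9), $f_{m_i}(x)\notin X$, so $x\notin W$. This gives the components, and a convex subset of $W$ meets at most one of them. Finally, $p$ is positive at each midpoint and has a zero between $\pi(z_i)$, included, and that midpoint. ∎

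## V. An Example Beyond Safety

Theorem 1 does not extend to all lower-closed specifications. Take $n=M=2$ and
$$x^+[j]=\sigma(x[j]+d[j]),\qquad D=\big\{(\tfrac14,-\tfrac12),\ (-\tfrac12,\tfrac14)\big\}.$$
Here $\sigma$ is smooth, $0\le\sigma'\le1$, $\sigma\le-\frac14$, and $\sigma(s)=s$ for $s\le-\frac12$. Assumption 1 holds with $\alpha=1$. Consider the lower-closed persistence specification
$$\phi:\quad\text{at least one coordinate is eventually always}\le-\tfrac34 .$$

The system violates $\phi$ from every initial state, even after subtracting $\varepsilon\mathbf 1$ from the dynamics, for any $\varepsilon<\frac14$. Indeed, while $x[j]\le-\frac34$, the $j$th disturbance raises $x[j]$ by $\frac14-\varepsilon$. The disturbance can therefore lift the two coordinates above $-\frac34$ in turn, forever. Every trajectory is dominated by an output sequence of $\mathcal U$, so $\mathcal U$ also violates $\phi$.

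However, every finite $\mathcal L$ satisfies $\phi$. Since $\sigma(s)\le s$, the coordinate sum of the lower corner falls by at least $\frac14$ at each step while it is finite. There are finitely many cells, so one coordinate of the lower corner eventually equals $-\infty$, and it then stays there. Thus every finite pair is inconclusive, despite the positive margin.

## VI. Conclusion

For safety on an unbounded orthant, the abstraction pairs of [1] can be made finite and complete up to any margin. Once $\alpha\ge18$, their optimal worst-case size and the optimal number of samples are given by Table I. In dimension at least four, a second disturbance interval costs exactly one Knuth arrow.

These are worst-case statements, and the hard systems depend on $\varepsilon$. We have not optimized the constant 18, or the polynomial exponent for $n=2$ and $M=1$. It would be useful to identify conditions on the dynamics, weaker than contraction, that restore polynomial bounds on unbounded sets.

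## Appendix

The first lemma uses the notation of Section III-C.

**Lemma 4.** There is an integer $C=C(n)\ge P$ with the following property. Let $z_0,\dots,z_T$ be a $B$-orbit and $1\le s\le T+1$. If none of $z_0,\dots,z_{s-1}$ is wide, then $s\le B^C$. If moreover $s\le T$, then $\Delta_s\le B^C$.

*Proof.* We have $\Delta_i\le|z_i|$, and $\Delta_{i+1}\le B\Delta_i$ by (3). Put
$$\Lambda=B^{P+1},\qquad\Gamma=2B^{n+P+2},\qquad\Gamma'=\Gamma+\Lambda(B+1)^{n-1}.$$
We first show that $\Delta_i\le\Gamma'$ for all $i<s$.

Call a time $i<s$ *high* if $|z_i|>2B^2$. At a high time, let $\gamma(i)$ be the index of the unique coordinate exceeding $B$. At the other times, $\Delta_i\le2B^2$.

Let $[a,b]$ be a maximal interval of high times. Then $a\ge1$ and $\Delta_{a-1}\le2B^2$. So $\Delta_i\le\Gamma$ for all $i\in[a,b]$ with $i<a+n+P$.

*Step 1: the large coordinate moves periodically.* Suppose that $i,j\in[a,b-1]$ and $\gamma(i)=\gamma(j)$. By symmetry, assume that this coordinate is no larger in $z_i$ than in $z_j$. Then $\delta(z_i,z_j)\le B$, so $\delta(z_{i+1},z_{j+1})\le B^2$. Therefore
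$$z_{j+1}[\gamma(i+1)]>2B^2-B^2>B,$$
and $\gamma(j+1)=\gamma(i+1)$. Hence $\gamma(a),\dots,\gamma(b)$ is obtained by iterating a self-map of $\{1,\dots,n\}$. From time $a+n$ on, it has period $P=n!$.

Fix $i\in[a+n,b]$ and write $i=i_0+rP$, with $a+n\le i_0<a+n+P$. For every $p\ge0$ with $i_0+pP\le T$, including times after $b$, put
$$v_p=z_{i_0+pP},\qquad w_p=v_p[\gamma(i)],\qquad E_p=w_p-\min_{p'\ge p}w_{p'} .$$
For $p\le r$, all other coordinates of $v_p$ are at most $B$. Thus $\Delta_i\le\max(B,E_r)$. Also $E_0\le\Delta_{i_0}\le\Gamma$.

*Step 2: large gains are permanent.* Let $p<r$. If $w_{p'}\ge w_p$, then $\delta(v_p,v_{p'})\le B$. Applying (3) $P$ times gives
$$w_{p'}\ge w_p\quad\Longrightarrow\quad w_{p'+1}\ge w_{p+1}-\Lambda,$$
whenever $w_{p'+1}$ is defined.

Call the step from $p$ to $p+1$ a *leap* if $w_{p+1}\ge w_p+\Lambda$. For a leap, induction on $p'\ge p$ gives
$$w_{p'+1}\ge w_{p+1}-\Lambda\ge w_p .$$
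In particular, $E_{p+1}\le\Lambda\le\Gamma$.

*Step 3: small gains are few.* Let $r_0\le r$ be the endpoint of the last leap up to $r$, or $r_0=0$ if there is none. Then $E_{r_0}\le\Gamma$ and
$$E_r\le E_{r_0}+w_r-w_{r_0}.$$
Each strict increase of the running maximum of $w_{r_0},\dots,w_r$ is smaller than $\Lambda$. The vectors $v_p$ at two such increases cannot agree in the other $n-1$ coordinates, since the later one would dominate the earlier one. So there are at most $(B+1)^{n-1}$ increases. This gives $E_r\le\Gamma'$, and hence $\Delta_i\le\Gamma'$.

*Step 4: counting.* The terms $z_0,\dots,z_{s-1}$ lie on $n(B+1)^{n-1}$ one-dimensional flats. Consider those on one flat whose times are congruent modulo $P$. Their free coordinate strictly decreases, by badness, and its total decrease is at most $\Gamma'$. Therefore
$$s\le nP(B+1)^{n-1}(\Gamma'+1).$$
If $s\le T$, then also $\Delta_s\le B\Delta_{s-1}\le B\Gamma'$. Both bounds are polynomials in $B\ge2$ that depend only on $n$. ∎

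**Lemma 5.** Every lattice system satisfying (5) has a realization that satisfies Assumption 1 with $\alpha=18$, does not depend on $u$, and has properties (a)–(c) of Section IV. The sets $U$ and $D$ depend only on $M$.

*Proof.* Choose a smooth probability density $\rho\le3$ supported in $(-\frac18,\frac14)$. Let $\xi\in\mathbb R^n$ have independent coordinates with density $\rho$, and set
$$f_m(x)=\mathbb E\ \pi\big(F_m(\lfloor\xi-x/h\rfloor^+)\big).$$
Take $U=[0,1]$ and $D=\bigcup_m[e_m-\frac13\mathbf 1,e_m]\subset\mathbb R^M$. Put $f(x,u,d)=f_m(x)$ when $d$ lies in the $m$th interval. Points of different intervals are incomparable, so $f$ is monotone in $(u,d)$.

The expectation is a locally finite sum with smooth weights. At most $2^n$ weights are nonzero at any $x$, which proves smoothness and (c).

For any $g:\mathbb Z\to\mathbb R$,
$$\frac{d}{dw}\,\mathbb E\,g(\lfloor\xi[j]+w\rfloor)=\sum_k\rho(k-w)\big(g(k)-g(k-1)\big),$$
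and at most one term of the sum is nonzero. By (5), a unit increase of one coordinate of $z$ raises each coordinate of $F_m(z^+)$ by an amount in $[0,6]$. Conditioning on the other coordinates of $\xi$, and noting that the factors $-h$ and $-1/h$ cancel, we find that all partial derivatives of $f_m$ lie in $[0,18]$. Moreover, $f_m(0)=\pi(F_m(0))$ has norm at most one.

If $-x/h\in z+[\frac18,\frac34]^n$, then $\lfloor\xi-x/h\rfloor=z$ almost surely. This proves (a).

Since $\varepsilon=h/8$, property (a) applies at $\pi(z)$ and at $\pi(z)\pm\varepsilon\mathbf 1$. So, after time zero and until they leave $X$, the trajectories of $f_m\pm\varepsilon\mathbf 1$ from $\pi(z_0)$ are the sequences $\pi(z_i)\pm\varepsilon\mathbf 1$ with $z_{i+1}=F_{m_i}(z_i)$. For $z\in\mathbb Z^n$, each of the points $\pi(z)\pm\varepsilon\mathbf 1$ lies in $X$ exactly when $z\in\mathbb N^n$. Finally, $|\pi(z_0)|\le1$ when $|z_0|\le1/h-1$. This proves (b). ∎

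## References

[1] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689, 2026.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[3] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

[4] E. S. Kim, M. Arcak, and S. A. Seshia, "Symbolic control design for monotone systems with directed specifications," *Automatica*, vol. 83, pp. 10–19, 2017.

[5] E. Ivanova, A. Saoud, and A. Girard, "Lazy controller synthesis for monotone transition systems and directed safety specifications," *Automatica*, vol. 135, 109993, 2022.

[6] Y. Sonmez, M. Khaled, M. Zamani, and M. Arcak, "Real-time synthesis of robust controlled invariant sets for monotone systems," arXiv:2609.14115, 2026.

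[7] S. Sadraddini and C. Belta, "Safety control of monotone systems with bounded uncertainties," in *Proc. IEEE CDC*, pp. 4874–4879, 2016.

[8] A. Saoud and M. Arcak, "Characterization, verification and computation of robust controlled invariants for monotone dynamical systems," *Math. Control Signals Syst.*, vol. 36, pp. 71–100, 2024.

[9] F. Galarza-Jimenez, M. Zamani, and S. Jafarpour, "Trajectory-based safety of monotone systems: Verification and control synthesis," arXiv:2605.16660, 2026.

[10] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

[11] A. Finkel and Ph. Schnoebelen, "Well-structured transition systems everywhere!," *Theoret. Comput. Sci.*, vol. 256, 2001.

[12] G. Geeraerts, J.-F. Raskin, and L. Van Begin, "Expand, Enlarge and Check: New algorithms for the coverability problem of WSTS," *J. Comput. Syst. Sci.*, vol. 72, 2006.

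[13] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's Lemma," in *Proc. LICS*, pp. 269–278, 2011.

[14] E. W. Mayr and A. R. Meyer, "The complexity of the finite containment problem for Petri nets," *J. ACM*, vol. 28, 1981.

[15] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.

[16] E. D. Sontag, "Monotone and near-monotone network structure (part I)," arXiv:q-bio/0612032, 2006.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
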